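\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dy}[1]{\lfloor #1\rfloor_2}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{\Large\bf Confidence regions for a two-phase nonlinear model with many unknown change-points: a Wilks theorem and the optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}
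\maketitle

\section*{Abstract}
We study a nonlinear regression which moves between two parameter values at most $K$ times among $n$ observations, with responses missing at random. The change-points are unknown, follow no probability model and may be arbitrarily close together. We determine, up to constants, the smallest diameter of a confidence region for the difference $\gamma$ between the two parameters, as a function of $n$, $K$ and $\rho=\|\gamma\|$. We construct an empirical likelihood ratio which estimates no change-point and has a chi-squared limit, even in cases where no observation can be assigned to its phase. If $K=o(\rho\sqrt n)$, it is asymptotically equivalent to the statistic that knows all the phases. Beyond this threshold no valid procedure has that property. If the change-points are at least $m$ apart, the equivalence holds as soon as $m\rho^2\to\infty$, however many they are. The lower bounds apply whenever one parameter enters the regression linearly.

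\medskip\noindent
{\it Key-words:} Confidence region; Empirical likelihood; Switching regression; Minimax rate; Missing response.\\
{\it AMS Subject Classification:} 62F25; 62G20; 62J02; 62C20.

\section{Introduction}
Consider the two-phase model
\begin{equation}\label{model}
Y_i=\begin{cases} f(X_i,\beta_1)+\varepsilon_i & \text{if } z_i=1,\\ f(X_i,\beta_2)+\varepsilon_i & \text{if } z_i=2,\end{cases}\qquad i=1,\dots,n,
\end{equation}
where $f$ is known and $\beta_1,\beta_2\in\R^d$ are not. We observe $(X_i,\delta_i,\delta_iY_i)$, with $\delta_i=0$ if $Y_i$ is missing and $\delta_i=1$ otherwise. The phases $z_i$ are not observed. We know only that each phase holds a positive share of the sample and that there are at most $K$ change-points, that is, indices with $z_i\ne z_{i+1}$. The parameter of interest is $\gamma=\beta_1-\beta_2$. Both $K$ and $\rho=\|\gamma\|$ may depend on $n$.

We have two aims. The first is to find how small a confidence region for $\gamma$ can be. The answer is the diameter
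\begin{equation}\label{rate}
R(\rho)=\min\Big\{\rho+\frac{K^{1/4}}{\sqrt n},\ r(\rho)\Big\},\qquad
r(\rho)=\frac1{\sqrt n}+\Big(\frac K{n^2\rho}\Big)^{1/3}+\frac{K^{2/3}}{n\rho}+\frac{K\rho}n .
\end{equation}
For $K\le\sqrt n$ the last term plays no role and there are five regimes. In terms of $E=\rho\sqrt n$ they are:
\begin{center}
\begin{tabular}{c|ccccc}
range of $E$ & $[0,K^{1/4}]$ & $[K^{1/4},K^{1/3}]$ & $[K^{1/3},K^{1/2}]$ & $[K^{1/2},K]$ & $[K,\infty)$\\ \hline
order of $\sqrt n\,R(\rho)$ & $K^{1/4}$ & $E$ & $K^{2/3}/E$ & $(K/E)^{1/3}$ & $1$
\end{tabular}
\end{center}
The second aim is to obtain a Wilks theorem, and to decide when ignorance of the phases costs nothing asymptotically. The threshold is $K=o(\rho\sqrt n)$. The obstacle beyond it is the presence of short segments: when these are excluded, $K$ may be almost as large as $n\rho^2$.

With known phases, empirical likelihood regions (Owen, 1990) for $\gamma$ were given by Zi et al.\ (2012) and Yu et al.\ (2014) for linear models. Salloum (2014), our starting point, treats the nonlinear model with one known change-point and missing responses. For a fixed number of well separated, detectable change-points, Bai and Perron (1998) and Boldea and Hall (2013) show that estimating them does not affect the limit law of the regression estimators. Elliott and M\"uller (2014) deal with one weak change. Frequent changes are usually described by a Markov chain (Hamilton, 1989).

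The closest results concern hidden Markov models. Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) estimate $\vartheta$ from observations $\pm\vartheta+\text{noise}$, where the noise covariance is known and the signs form a symmetric chain. For a known flip probability $K/n$ and fixed $d$, their rate is $\min\{\rho,\,n^{-1/2}+\sqrt K/(n\rho)\}$. For an estimator which does not use the exact flip probability, Karagulyan and Ndaoud obtain an upper bound which contains the second term of $r$ and is parametric for $K\lesssim\rho\sqrt n$. They give no matching lower bound. Abraham et al.\ (2023) find minimax rates for two-state multinomial chains whose spectral gap is bounded below. These works concern point estimation under a Markov law. We assume neither that law, nor symmetry, nor a known error variance. We show that the second term of $r$ is then unavoidable, that the third and fourth terms appear, and that chi-squared calibration remains possible.

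Several ideas are borrowed. Multiplying the residuals of the phases in order to eliminate the label is the algebraic method of Vidal et al.\ (2003). Third moments are a standard tool for hidden Markov models (Anandkumar et al., 2014). Empirical likelihood on blocks is due to Kitamura (1997), and a block length depending on the signal is used by Karagulyan and Ndaoud (2024). What is particular to our construction is that the three factors of each product are taken at two different time scales.

Section 2 contains the assumptions. Section 3 treats arbitrary change-points and Section 4 separated ones. The lemmas and all proofs are in Section 5.

\section{Hypotheses, notations, assumptions}
Norms of vectors and tensors are Euclidean, and $\ave$ denotes an arithmetic mean. For $b$ in the parameter set $\Gamma$, let $\dot f=\partial f/\partial b$ and
$$g_i(b)=\delta_i\,\dot f(X_i,b)\,[Y_i-f(X_i,b)].$$
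The vectors $(X_i,\delta_i,\varepsilon_i)$ are independent, with a law which depends on $i$ only through the nonrandom phase $z_i$. Thus the design, the errors and the probability of response may all differ between the phases. We write $\E_a$ for expectation in phase $a\in\{1,2\}$, $n_a$ for the size of this phase, $\mu_a(b)=\E_a g(b)$ and $\beta=(\beta_1,\beta_2)$.

Fix $M\ge10$ and $\tau\in(0,1/4]$, and let $1\le K\le\tau n/32$.

\medskip\noindent
{\bf (A1)} There are at most $K$ change-points, and $n_1,n_2\ge\tau n$.\\
{\bf (A2)} $\Gamma$ is compact and convex, and contains the balls of radius $1/M$ around $\beta_1$ and $\beta_2$. The derivatives of $f(x,\cdot)$ of orders $1$ to $\lfloor d/2\rfloor+3$ are continuous and bounded by $M$.\\
{\bf (A3)} In each phase, $\delta$ and $\varepsilon$ are independent given $X$, $\E[\varepsilon|X]=0$, $\E[\varepsilon^2|X]\ge1/M$ and $\E[\varepsilon^4|X]\le M$.\\
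{\bf (A4)} For $a=1,2$, we have $\|\mu_a(b)\|\ge\|b-\beta_a\|/M$ on $\Gamma$, and $\E_a[\delta\dot f(X,b)\dot f(X,b)^\top]\succeq I/M$ for $b\in\{\beta_1,\beta_2\}$.

\medskip
Assumption (A4) says that the score equation of each phase has a single, regular root. When the information matrices are nonsingular, it holds for linear models, and for nonlinear models if $\Gamma$ is small enough. Complete data are the case $\delta\equiv1$.

Let $\cP_{n,K}$ be the class of models satisfying (A1)--(A4), for given $f$ and $\Gamma$. Unless otherwise stated, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $d,\Gamma,M,\tau$. Note that $\rho\le C$. Limits are taken along arbitrary sequences of models in $\cP_{n,K_n}$.

We test $H_0:\gamma=\gamma_0$ against $H_1:\gamma\ne\gamma_0$ and invert the test. Renaming the phases turns $\gamma$ into $-\gamma$ without changing the law of the data. Diameters of confidence regions are therefore measured with
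$$\dist(\gamma,\gamma')=\min(\|\gamma-\gamma'\|,\|\gamma+\gamma'\|).$$

Our benchmark is the inference available when the phases are known. Put
$$V_a=\E_a[\delta\dot f(X,\beta_a)\dot f(X,\beta_a)^\top],\qquad S_a=\E_a[g(\beta_a)g(\beta_a)^\top],\qquad \bar g_a=\ave_{i:\,z_i=a}g_i(\beta_a).$$
The {\it oracle statistic} is
\begin{equation}\label{oracle}
\cZ^*_n(\gamma_0)=(\gamma^*-\gamma_0)^\top\Omega^{-1}(\gamma^*-\gamma_0),\quad
\gamma^*=\gamma+V_1^{-1}\bar g_1-V_2^{-1}\bar g_2,\quad \Omega=\sum_{a}\frac{V_a^{-1}S_aV_a^{-1}}{n_a}.
\end{equation}
It is the usual quadratic approximation to the two-sample complete-case empirical likelihood ratio.

Finally, $r_1,\dots,r_4$ are the four terms of $r(\rho)$ in (\ref{rate}), $\rho_0=K^{1/4}n^{-1/2}=R(0)$, and $\dy{x}$ is the largest power of $2$ not exceeding $\max(x,2)$.

\section{Model with arbitrary change-points}
\subsection{Test statistic}
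Since $\mu_a(\beta_a)=0$, the product $g_i(\beta_1)\otimes g_j(\beta_2)$ has mean zero whenever $i\ne j$ belong to the same phase, whichever it is. So $i$ and $j$ should be close. A third factor $g_k$ is needed to separate the equations of the two phases. It adds no bias, so $k$ may range much further, which reduces the variance.

Let $\ell\ge2$ and $L\ge2\ell$ be powers of $2$. Cut the sample into $N=\lfloor n/L\rfloor$ {\it long blocks} of length $L$, discard the remainder, and cut each long block into {\it short blocks} of length $\ell$. Let $\cT_t$ be the set of triples $(i,j,k)$ in long block $t$ such that $i\ne j$ lie in the same short block and $k$ lies outside it. The relevant lengths are
$$L_0=\dy{\tau n/(8K)}\ge4,\qquad \ell_*(u)=\Big(\frac n{K^2u^4}+\frac1{Ku^6}\Big)^{1/3}.$$

We begin with a preliminary estimator, for which $L=L_0$. Let $Q(b)$ be the mean of $g_i(b)^\top g_k(b)$ over the pairs $i\ne k$ lying in a common long block. Let $\hat b$ minimize $Q$ on $\Gamma$, and put
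$$\hat\rho=\max\{Q(\hat b),\rho_0^2\}^{1/2},\qquad B=\{b\in\Gamma:\|b-\hat b\|\le C_0\hat\rho\},$$
where $C_0$ is a sufficiently large constant. With $\ell=\dy{\min\{\ell_*(\hat\rho),L_0/2\}}$, define
\begin{equation}\label{prelim}
(\tilde\beta_1,\tilde\beta_2)\in\mathop{\rm arg\,min}_{b_1,b_2\in B}\ \max_{b_3\in B}\Big\|\ave_{(i,j,k)\in\bigcup_t\cT_t}g_i(b_1)\otimes g_j(b_2)\otimes g_k(b_3)\Big\|,\qquad\tilde\gamma=\tilde\beta_1-\tilde\beta_2 .
\end{equation}

We now define the empirical likelihood ratio. Let $\omega=\omega_n\ge1$ be an undersmoothing factor. To test $\gamma_0\ne0$, put $u=\|\gamma_0\|$ and
\begin{equation}\label{lengths}
\ell=\dy{\omega^{-1}\min\{\ell_*(u),L_0/2\}},\qquad L=\max\big\{2\ell,\ \dy{\min\{u^{-2},L_0/\omega\}}\big\}.
\end{equation}
Let $\cT_t^1$ and $\cT_t^2$ be the triples of $\cT_t$ with $k$ odd and $k$ even, respectively. For $b=(b_1,b_2)$, set
\begin{equation}\label{H}
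H_t(b)=\begin{pmatrix}\ave_{\cT_t^1}\ g_i(b_1)\,[g_j(b_2)^\top g_k(b_2)]\\[3pt] \ave_{\cT_t^2}\ g_i(b_2)\,[g_j(b_1)^\top g_k(b_1)]\end{pmatrix}\in\R^{2d},
\end{equation}
$$\cL(b)=-2\sup\Big\{\sum_{t=1}^N\log(Np_t):\ p_t>0,\ \sum_tp_t=1,\ \sum_tp_tH_t(b)=0\Big\}.$$
Let ${\cal N}(\gamma_0)$ be the set of $b\in\Gamma^2$ such that $b_1-b_2=\gamma_0$ and, for one of the two orderings of $\tilde\beta_1,\tilde\beta_2$,
\begin{equation}\label{radius}
\max_a\|b_a-\tilde\beta_a\|\le\min\big\{u/8,\ \sqrt{\omega\,u\,r(u)}\big\}.
\end{equation}
The test statistic and the confidence region are
\begin{equation}\label{Z}
\cZ_n(\gamma_0)=\inf_{b\in{\cal N}(\gamma_0)}\cL(b),\qquad CR_\alpha=\{\gamma_0:\cZ_n(\gamma_0)\le c_{1-\alpha;d}\},
\end{equation}
where $c_{1-\alpha;d}$ is the $1-\alpha$ quantile of $\chi^2_d$. We set $\cZ_n(0)=\infty$, and $\cL$ or $\cZ_n$ is $\infty$ when the set defining it is empty.

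\subsection{Asymptotic behaviour of the statistic $\cZ_n$}
The first result holds at every sample size and for every $\rho\ge0$.

\begin{thm}\label{upper}
Let $\alpha\in(0,1)$. For every model in $\cP_{n,K}$, with probability at least $1-\alpha$,
$$R(\hat\rho)\asymp R(\rho)\qquad\text{and}\qquad\max_a\|\tilde\beta_a-\beta_a\|\lesssim R(\rho)$$
for one ordering of $\tilde\beta_1,\tilde\beta_2$. Here the constants also depend on $\alpha$. Hence, for a suitable $C_\alpha$, with probability at least $1-\alpha$ the region $\{\gamma_0:\dist(\gamma_0,\tilde\gamma)\le C_\alpha R(\hat\rho)\}$ contains $\gamma$ and has diameter $\lesssim R(\rho)$.
\end{thm}

The next result replaces $C_\alpha$ by a chi-squared quantile.

\begin{thm}\label{wilks}
Suppose that (A1)--(A4) hold and $\rho>0$.

(i) If $\omega\to\infty$, $\omega\le\ell_*(\rho)$ and $\omega\,r(\rho)=o(\rho)$, then $\cZ_n(\gamma)$ converges in law to $\chi^2_d$, and
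$$\sup_{\gamma_0\in CR_\alpha}\dist(\gamma_0,\gamma)=O_\PP(\omega\,r(\rho)).$$

(ii) If $K=o(\rho\sqrt n)$ and $\omega=1$, then $\cZ_n(\gamma)$ converges in law to $\chi_d^2$, this supremum is $O_\PP(n^{-1/2})$, and for every $A>0$,
$$\sup_{\|\gamma_0-\gamma\|\le A/\sqrt n}|\cZ_n(\gamma_0)-\cZ_n^*(\gamma_0)|=o_\PP(1).$$
\end{thm}

Part (i) applies, with $\omega$ growing arbitrarily slowly, whenever $r(\rho)=o(\rho)$ and $r_4=o(r_2+r_3)$. For example, $K=n^{3/5}$ and $\rho=n^{-1/4}$ give $r(\rho)\asymp n^{-7/20}$. In this example $\rho^2n/K\to0$. So, with normal errors and phases drawn by fair coins on segments of length $n/K$, no $z_i$ can be guessed with probability above $1/2+o(1)$.

\subsection{Optimality}
For the lower bounds we need one direction in which $f$ is linear.

\medskip\noindent
{\bf (A5)} There are $\beta^0$, $v\ne0$, $t_0\in(0,1]$ and a function $|\psi|\le1$ such that $f(x,\beta^0+tv)=f(x,\beta^0)+t\psi(x)$ for $|t|\le t_0$. For some law of $(X,\delta)$ common to both phases, (A2) and (A4) hold for all $\beta_1,\beta_2$ on this segment.

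\medskip
An intercept gives such a direction. So does an amplitude, such as $a$ in the function $a(1-x^b)/b$ used by Salloum (2014). Constants may now depend on the quantities in (A5).

\begin{thm}\label{lower}
Suppose that (A5) holds, $0<\alpha<1/2$ and $0\le\rho\le t_0\|v\|/4$.

(i) There is $c_\alpha>0$ with the following property. If a region $CR$ covers $\gamma$ with probability at least $1-\alpha$ throughout $\cP_{n,K}$, then for some model in $\cP_{n,K}$ with $\|\gamma\|=\rho$,
$$\PP[\diam CR\ge c_\alpha R(\rho)]\ge1/2-\alpha .$$

(ii) Let $\rho\sqrt n\to\infty$ and $\liminf K/(\rho\sqrt n)>0$. There are models $P_n\in\cP_{n,1}$ with $\|\gamma\|=\rho$ which have the following property. Suppose that, for every sequence $\gamma_n=\gamma+O(n^{-1/2})$, the events $\{\gamma_n\in CR\}$ and $\{\cZ_n^*(\gamma_n)\le c_{1-\alpha;d}\}$ differ by a set of $P_n$-probability $o(1)$. Then
$$\limsup_{n\to\infty}\ \inf_{\cP_{n,K}}\PP[\gamma\in CR]<1-\alpha .$$
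\end{thm}

Thus neither the rate of Theorem \ref{upper} nor the condition of Theorem \ref{wilks}(ii) can be improved.

\begin{rmk}\rm
Our procedures use the bound $K$, and this cannot be avoided. When $K$ is large, $\rho\ge\rho_0$ and $r_2$ or $r_4$ is the largest term, the model constructed for (i) has a single change-point. A valid region must therefore pay for $K$ changes even if only one occurred. All the lower bounds except $r_4$ use standard normal errors.
\end{rmk}

\section{Model with separated change-points}
Suppose now that every maximal segment of constant phase has length at least $m$, where $m$ is known. Then there are at most $K=\lfloor n/m\rfloor$ change-points.

\subsection{Test statistic}
If $j<i<k$, $k-j\le m$ and $z_j=z_k$, then $z_i=z_j$. Placing $i$ between $j$ and $k$ therefore makes (\ref{H}) exactly unbiased. For $u=\|\gamma_0\|$, take
$$\ell=\dy{u^{-2}(mu^2)^{1/3}},\qquad L=\dy{u^{-2}(mu^2)^{2/3}}.$$
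Let $\cT_t^1=\cT_t^2$ consist of the triples with $i-\ell\le j<i<k\le i+\ell$, where $[i-\ell,i+\ell]$ lies in long block $t$. Define $\cZ_{n,S}$ by (\ref{H})--(\ref{Z}) with these sets and $\omega=1$. Put $\cZ_{n,S}=\infty$ if there is no such triple.

\subsection{Asymptotic behaviour of the statistic $\cZ_{n,S}$}
\begin{thm}\label{separated}
Suppose that (A1)--(A4) hold, that all segments have length at least $m$, and that $m\rho^2\to\infty$. Then all the conclusions of Theorem \ref{wilks}(ii) hold for $\cZ_{n,S}$.
\end{thm}

For fixed $\rho$ this allows, for example, $n/\log\log n$ change-points. By comparison, recovering all the change-points of a mean requires $m\rho^2$ to be of order $\log(n/m)$ at least (Verzelen et al., 2023).

\section{Appendix}
Put $D(b)=\max_a\|b-\beta_a\|\ge\rho/2$. By (A2)--(A4), $\mu_a$ has bounded first and second derivatives, $\|\mu_a(b)\|\asymp\|b-\beta_a\|$, and the derivative of $\mu_a$ at $\beta_a$ is $-V_a$. A block is called {\it pure} if $z$ is constant on it. At most $K$ long blocks and at most $K$ short blocks are not pure.

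\subsection{Lemmas}
\begin{lem}\label{noise}
Let $\cT$ be a nonempty set of $q$-tuples of distinct indices, $q\in\{2,3\}$, and let $T(b_1,\dots,b_q)=\ave_\cT\bigotimes_pg_{i_p}(b_p)$. For $\emptyset\ne I\subset\{1,\dots,q\}$, let $w_I$ be the largest point mass of $(i_p)_{p\in I}$ under the uniform law on $\cT$. Put $\nu(x)=\sum_Ix^{q-|I|}\sqrt{w_I}$. There is a random variable $\Lambda$ with $\E\Lambda^2\le C$ such that, whenever $\max_pD(b_p)\le x\le\diam\Gamma$,
$$\|T-\E T\|+x\|\nabla(T-\E T)\|\le\Lambda\,\nu(x),\qquad \E\|T-\E T\|^4\le C\nu(x)^4 .$$
\end{lem}
\noindent{\bf Proof.}
Let $\cal H$ be the Sobolev space of order $\lfloor d/2\rfloor+2$ of functions from $\Gamma$ to $\R^d$. It is a Hilbert space and embeds continuously in $C^1$. The functions $e_i=g_i-\mu_{z_i}$ are independent and centred, with $\E\|e_i\|^4_{\cal H}\le C$. For each $I$ and each choice of phases $(a_p)_{p\notin I}$, put
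$$G=\ave_\cT\ \prod_{p\notin I}{\bf 1}\{z_{i_p}=a_p\}\ \bigotimes_{p\in I}e_{i_p}\ \in{\cal H}^{\otimes|I|}.$$
Two terms of $G$ are orthogonal in $L^2$ unless they involve the same set of indices. Hence $\E\|G\|^2\le Cw_I$.

Now $T-\E T$ is a sum of boundedly many terms. Each is the tensor product of one such $G$, evaluated at $(b_p)_{p\in I}$, with the vectors $\mu_{a_p}(b_p)$, $p\notin I$. Values and first derivatives of $G$ are at most $C\|G\|$. Each factor $\mu_{a_p}(b_p)$ is at most $Cx$ and has a bounded derivative. This proves the first bound, with $\Lambda=C\sum\|G\|/\sqrt{w_I}$.

For the second bound, take one coordinate of $G$ at a fixed point and split its terms according to the order of their indices. Each part is a sum of martingale differences $d_i$ in the largest index. Burkholder's inequality gives $\|\sum d_i\|_{L^4}^2\le C\sum\|d_i\|_{L^4}^2$. Applying it $|I|$ times bounds the squared $L^4$ norm by $C$ times the sum of the squared coefficients, and that sum is at most $w_I$.\fin

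The next lemma is the classical argument of Owen (1990), in deterministic form.

\begin{lem}\label{el}
Let $\cL$ be the empirical log-likelihood ratio for mean zero of vectors $\eta_1,\dots,\eta_N$, not all zero. Put $U=\sum\eta_t$ and $W=\sum\eta_t\eta_t^\top$. Then
$$\cL\ge\|U\|/\sqrt{\tr W}-1/2 .$$
If $U$, $W$ and $W^{-1}$ stay bounded and $\max_t\|\eta_t\|\to0$, then $\cL-U^\top W^{-1}U\to0$.
\end{lem}
\noindent{\bf Proof.}
Jensen's inequality gives $\cL\ge F(\lambda)=2\sum\log(1+\lambda^\top\eta_t)$ wherever $F$ is defined. Take $\lambda=U/(2\|U\|\sqrt{\tr W})$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives the first claim.

For the second, $F(\lambda)=2\lambda^\top U-\lambda^\top W\lambda+o(1)$ uniformly on bounded sets. So the concave function $F$ has a bounded maximizer $\hat\lambda$. The weights $p_t=1/[N(1+\hat\lambda^\top\eta_t)]$ satisfy the constraints, whence $\cL=F(\hat\lambda)$.\fin

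\begin{lem}\label{expansion}
Let $\rho>0$, and let $H_t$ be given by (\ref{H}), with the sets of triples of Section 3 or of Section 4. Let $s=s_n$ satisfy $\nu(\rho)\lesssim\rho^2s$ for both sets $\bigcup_t\cT_t^a$. Put
$$\eta_t(b)=\frac{H_t(b)}{N\rho^2s},\qquad U(b)=\sum_t\eta_t(b),\qquad\Sigma=\Var U(\beta),$$
and suppose that
\begin{equation}\label{cond}
KL/n\to0,\qquad s/\rho\to0,\qquad\sum_t\|\E\eta_t(\beta)\|\to0,\qquad\Sigma\succeq cI .
\end{equation}
Let $\kappa_a=(n_a/n)\|\mu_a(\beta_{3-a})\|^2$ and $J=-\rho^{-2}\,{\rm diag}(\kappa_1V_1,\kappa_2V_2)$. Then $J$, $\Sigma$ and their inverses are bounded, $\Sigma^{-1/2}U(\beta)$ converges in law to ${\cal N}(0,I)$, and:

(i) $\cL(\beta+sh)=(U(\beta)+Jh)^\top\Sigma^{-1}(U(\beta)+Jh)+o_\PP(1)$, uniformly for bounded $h$;

(ii) $\inf\{\cL(b):A_ns\le\|b-\beta\|\le\epsilon_n\rho\}\to\infty$ in probability, for all $A_n\to\infty$ and $\epsilon_n\to0$.
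\end{lem}
\noindent{\bf Proof.}
The bounds on $J$ follow from $\kappa_a\asymp\rho^2$ and (A4). For a single long block, each $w_I$ is $N$ times its value for the whole sample. Lemma \ref{noise} therefore gives $\E\|\eta_t(\beta)-\E\eta_t(\beta)\|^4\le CN^{-2}$, so $\Sigma$ is bounded. The blocks are independent and $N\to\infty$. With (\ref{cond}), Lyapunov's theorem gives the normal limit. Markov's inequality gives $\max_t\|\eta_t(\beta)\|=o_\PP(1)$ and $\sum_t\eta_t(\beta)\eta_t(\beta)^\top=\Sigma+o_\PP(1)$.

For $\|b-\beta\|\le\rho$, the first derivatives of $\E H_t(b)$ are $O(\rho^2)$ and the second are $O(\rho)$. On a pure block of phase $a$,
$$\E H_t(b)=\big(\mu_a(b_1)\|\mu_a(b_2)\|^2,\ \mu_a(b_2)\|\mu_a(b_1)\|^2\big).$$
Its derivative at $\beta$ vanishes, except for the $a$-th diagonal block, which equals $-\|\mu_a(\beta_{3-a})\|^2V_a$. All but $(K+1)L=o(n)$ indices lie in pure long blocks. Hence the derivative of $\ave_t\E H_t$ at $\beta$ is $\rho^2(J+o(1))$.

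Write $b=\beta+sh$. Apply the gradient bound of Lemma \ref{noise}, first to the whole sample and then to each block. Uniformly for $\|b-\beta\|\le\epsilon_n\rho$, we get
\begin{align*}
U(b)-U(\beta)-Jh&=\big[O_\PP(s/\rho)+O(\epsilon_n)+o(1)\big]\|h\|=o_\PP(1)\|h\|,\\
\sum_t\|\eta_t(b)-\eta_t(\beta)\|^2&=\big[O_\PP(s^2/\rho^2)+O(1/N)\big]\|h\|^2=o_\PP(1)\|h\|^2 .
\end{align*}
The second part of Lemma \ref{el} now gives (i). Its first part gives, with probability tending to one,
$$\cL(b)\ge\frac{c\|h\|-O_\PP(1)}{O_\PP(1)+o_\PP(1)\|h\|}-\frac12,$$
which proves (ii).\fin

The last lemma is a standard moment comparison, as in Wu and Yang (2020).

\begin{lem}\label{chi}
Let $\xi,\xi'$ be bounded random vectors with $\E\xi=0$. Let $P,P'$ be their laws after adding independent standard normal noise. Then
$$\chi^2(P',P)\le e^{\E\|\xi\|^2/2}\sum_{j\ge1}\frac{\|\E\xi^{\otimes j}-\E\xi'^{\otimes j}\|^2}{j!}.$$
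\end{lem}
\noindent{\bf Proof.}
Let $p,p'$ be the densities with respect to the standard normal law $\Phi$. By Jensen's inequality, $p(y)=\E e^{\xi^\top y-\|\xi\|^2/2}\ge e^{-\E\|\xi\|^2/2}$. Also $\int pp'\,d\Phi=\E e^{\xi^\top\xi'}$ with $\xi,\xi'$ independent, and similarly for $p^2$ and $p'^2$. Expanding the exponentials shows that $\int(p-p')^2d\Phi$ equals the series.\fin

\subsection{Theorem proofs}
Put $\theta=1/(\rho\sqrt n)+\sqrt K/(n\rho^2)$. Direct computation gives
\begin{equation}\label{balance}
\frac{K\rho\,\ell_*(\rho)}n\asymp\frac\theta{\sqrt{\ell_*(\rho)}}\asymp r_2+r_3 .
\end{equation}
For the triples of Section 3, with or without the parity restriction, $w_I\lesssim1/n$, $1/(n\ell)$, $1/(n\ell L)$ when $|I|=1,2,3$. Hence
\begin{equation}\label{s}
\nu(\rho)\lesssim\rho^2s,\qquad s=\frac1{\sqrt n}\Big(1+\frac1{\sqrt{\ell\rho^2}}+\frac1{\sqrt{\ell L\rho^4}}\Big).
\end{equation}

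\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
Since $KL_0\le\tau n/8$, the pure long blocks of each phase make up at least a fraction $3\tau/4$ of all long blocks. The other blocks make up at most $\tau/7$.

{\it Step 1: the scale.} By these proportions, $\E Q(b)$ lies between $(3\tau/4-\tau/7)\max_a\|\mu_a(b)\|^2$ and $\max_a\|\mu_a(b)\|^2$. Thus $\E Q(b)\asymp D(b)^2$. We have $n^{-1/2}\le\rho_0$ and $(nL_0)^{-1/2}\asymp\rho_0^2$. So Lemma \ref{noise}, with $q=2$, gives $|Q-\E Q|\le C\Lambda(D\rho_0+\rho_0^2)$ on $\Gamma$. On the event $\{\Lambda\le\lambda\}$,
$$cD(b)^2-C_\lambda\rho_0^2\le Q(b)\le CD(b)^2+C_\lambda\rho_0^2,\qquad b\in\Gamma,$$
where $c,C$ do not depend on $\lambda$. Using $Q(\hat b)\le Q(\beta_1)$ and $D\ge\rho/2$, we obtain
$$D(\hat b)\lesssim\rho+\rho_0,\qquad\hat\rho\asymp\rho+\rho_0,$$
with constants depending on $\lambda$. We have $R(u)\asymp\rho_0$ for $u\le\rho_0$, and multiplying $u$ by a bounded factor changes $R(u)$ by a bounded factor. Hence $R(\hat\rho)\asymp R(\rho)$.

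Let $\rho_1=K^{1/3}n^{-1/2}\ge\rho_0$, and let $A_\lambda\ge1$ be a large constant. If $\rho\le A_\lambda\rho_1$, then $r_3=\rho_1^2/\rho\gtrsim\rho+\rho_0$. So $R(\rho)\asymp\rho+\rho_0$, and the claim holds because $\tilde\beta_a\in B$.

Suppose from now on that $\rho>A_\lambda\rho_1$. Then $D(\hat b)\le C\rho$ and $c\rho\le\hat\rho\le C\rho$, with constants free of $\lambda$. This fixes $C_0$ such that $\beta_1,\beta_2\in B$. Moreover $D\lesssim\rho$ on $B$, and $r(\rho)\lesssim\rho$, so that $R(\rho)\asymp r(\rho)$.

{\it Step 2: the parameters.} The length $\ell$ now belongs to a nonrandom set of boundedly many powers of $2$. For each of them, require also $\Lambda\le\lambda$ in Lemma \ref{noise} with $q=3$. All these events hold together with probability at least $1-C/\lambda^2$, which exceeds $1-\alpha$ for large $\lambda$.

Let $T$ be the tensor in (\ref{prelim}), and let $p_{aa'}$ be the proportion of triples with $z_i=z_j=a$ and $z_k=a'$. The proportion with $z_i\ne z_j$ is at most $2K\ell/n$. Put $e=s+K\ell\rho/n$ and
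$$T^0=\sum_{a,a'}p_{aa'}\,\mu_a(b_1)\otimes\mu_a(b_2)\otimes\mu_{a'}(b_3).$$
By (\ref{s}), $\|T-T^0\|\lesssim\rho^2e$ on $B^3$. Since $T^0(\beta_1,\beta_2,\cdot)=0$, the definition (\ref{prelim}) gives $\|T^0(\tilde\beta_1,\tilde\beta_2,b_3)\|\lesssim\rho^2e$ for all $b_3\in B$.

Put $F_a=\mu_a(\tilde\beta_1)\otimes\mu_a(\tilde\beta_2)$. Taking $b_3=\beta_2$ and then $b_3=\beta_1$, we get
$$\|p_{11}F_1+p_{21}F_2\|+\|p_{12}F_1+p_{22}F_2\|\lesssim\rho e .$$
As $p_{11},p_{22}\ge3\tau/4$ and $p_{12},p_{21}\le\tau/7$, it follows that
$$\|\tilde\beta_1-\beta_a\|\,\|\tilde\beta_2-\beta_a\|\lesssim\|F_a\|\lesssim\rho e,\qquad a=1,2 .$$
If $e/\rho$ is small enough, each $\beta_a$ is within $\rho/4$ of one of the two estimators. The other estimator is then at least $3\rho/4$ away from $\beta_a$, so the error is $\lesssim e$. If $e/\rho$ is not small, the error is $\lesssim\rho\lesssim e$.

Finally, $s\asymp n^{-1/2}+\theta/\sqrt\ell$ because $L=L_0$. By (\ref{balance}) and $r(\rho)\lesssim\rho$, we have $\ell_*(\rho)\lesssim L_0$, so $\ell\asymp\max\{1,\ell_*(\rho)\}$. Using (\ref{balance}) again gives $e\lesssim r(\rho)$.\fin

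\noindent{\bf Proof of Theorem \ref{wilks}.}
{\it Step 1: the lengths.} Let $u\in[\rho/2,2\rho]$ in (\ref{lengths}), and define $s$ by (\ref{s}). We claim that
\begin{equation}\label{orders}
L\lesssim\ell+\rho^{-2},\qquad KL/n\to0,\qquad s\lesssim\omega\,r(\rho)=o(\rho),\qquad K\ell\rho/n=o(s).
\end{equation}
The first relation is clear.

In case (i), (\ref{balance}) gives $K\ell_*(\rho)/n\to0$. So $\ell\asymp\ell_*(\rho)/\omega$ and $KL/n\to0$. From $\min\{\rho^{-2},L_0/\omega\}\lesssim L\le L_0$ we get
$$\theta/\sqrt\ell\ \lesssim\ s\ \lesssim\ n^{-1/2}+\sqrt\omega\,\theta/\sqrt\ell .$$
By (\ref{balance}), $\theta/\sqrt\ell\asymp\sqrt\omega\,(r_2+r_3)$ and $K\ell\rho/n\asymp(r_2+r_3)/\omega$. This proves (\ref{orders}).

In case (ii), $r_2+r_3+r_4=o(n^{-1/2})$, $\rho\sqrt n\to\infty$ and $\ell_*(\rho)\rho^2\to\infty$. Hence $L\asymp\ell\asymp\ell_*(\rho)$ and $s\sim n^{-1/2}$, and (\ref{orders}) follows from (\ref{balance}).

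{\it Step 2: conditions (\ref{cond}).} Only triples with $z_i\ne z_j$ contribute to $\E H_t(\beta)$, each by $O(\rho^3)$. Therefore $\sum_t\|\E\eta_t(\beta)\|\lesssim K\ell\rho/(ns)\to0$.

To bound $\Sigma$ from below, fix $\lambda=(\lambda_1,\lambda_2)$ and a pure long block of phase $a$. Expand $\lambda^\top H_t(\beta)$ in products of the $e_i=g_i-\mu_{z_i}$. Products over different sets of indices are orthogonal. By (A3) and (A4), $\Var e_i(b)\succeq I/M^2$ for $b\in\{\beta_1,\beta_2\}$. The part of degree one is
\begin{equation}\label{linear}
\|\mu_a(\beta_{3-a})\|^2\ \frac1L\sum_{i\in\text{block }t}\lambda_a^\top g_i(\beta_a),
\end{equation}
and its variance is at least $c\rho^4\|\lambda_a\|^2/L$.

In the part of degree three, the set $\{i,j,k\}$ determines $k$, and so the component of $H_t$ to which it belongs. For odd $k$ its contribution is
$$|\cT_t^1|^{-1}(A_iB_j+A_jB_i)^\top B_k,\qquad A_i=\lambda_1^\top e_i(\beta_1),\quad B_i=e_i(\beta_2).$$
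Here
$$\E\|A_iB_j+A_jB_i\|^2=2\,\E A_i^2\,\E\|B_i\|^2+2\|\E A_iB_i\|^2\ge c\|\lambda_1\|^2 .$$
Even $k$ gives $c\|\lambda_2\|^2$ in the same way. Since $|\cT_t^1|=|\cT_t^2|\asymp\ell L^2$, this part has variance at least $c\|\lambda\|^2/(\ell L^2)$.

Summing over the pure blocks of both phases,
$$\Var\big(\ave_t H_t(\beta)\big)\succeq\frac{c\rho^4}n\Big(1+\frac1{\ell L\rho^4}\Big)I .$$
If $\ell\rho^2\le1$, then $L\rho^2\lesssim1$ by (\ref{orders}). So the middle term of $s$ is always dominated by the other two, and $\Sigma\succeq cI$. Lemma \ref{expansion} applies.

{\it Step 3: the profile.} By Theorem \ref{upper}, the preliminary estimator has error $O_\PP(r(\rho))=o_\PP(\rho)$. If ${\cal N}(\gamma_0)$ is nonempty, (\ref{radius}) gives $\dist(\gamma_0,\tilde\gamma)\le u/4$. Hence, with probability tending to one, $\cZ_n(\gamma_0)=\infty$ for all $\gamma_0$ with $u\notin[\rho/2,2\rho]$. Within this range $(\ell,L)$ takes boundedly many values, with comparable $s$. Lemma \ref{expansion} holds for all of them simultaneously.

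The radius in (\ref{radius}) is of order $\sqrt{\omega\rho\,r(\rho)}$. This is $o(\rho)$, and of larger order than $s+r(\rho)$. So, with probability tending to one, every point of ${\cal N}(\gamma_0)$ is within $o(\rho)$ of $(\beta_1,\beta_2)$ or of $(\beta_2,\beta_1)$. Lemma \ref{expansion}(ii), applied to both namings of the phases, shows that $CR_\alpha$ lies within $O_\PP(s)$ of $\{\gamma,-\gamma\}$.

Now let $\gamma_0=\gamma+sw$ with $w$ bounded. Only the first naming is then possible. For each fixed $A$, with probability tending to one, ${\cal N}(\gamma_0)$ contains all the points $\beta+sh$ with $h_1-h_2=w$ and $\|h\|\le A$. Put $\hat h=-J^{-1}U(\beta)$. The quadratic form in Lemma \ref{expansion}(i) equals $(h-\hat h)^\top(\Var\hat h)^{-1}(h-\hat h)$, and its constrained minimizer is $O_\PP(1)$. The two parts of that lemma therefore give, uniformly for bounded $w$,
\begin{equation}\label{profile}
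\cZ_n(\gamma_0)=(\hat h_1-\hat h_2-w)^\top\big[\Var(\hat h_1-\hat h_2)\big]^{-1}(\hat h_1-\hat h_2-w)+o_\PP(1).
\end{equation}
At $w=0$ this converges in law to $\chi^2_d$.

{\it Step 4: the oracle.} In case (ii), $\ell\rho^2\to\infty$. So the parts of $\ave_tH_t(\beta)$ of degrees two and three are $o(\rho^2/\sqrt n)$ in $L^2$, as is its mean. In the part of degree one, every index has coefficients $O(\rho^2/n)$, and for all but $o(n)$ indices these are given by (\ref{linear}). Thus
$$\ave_tH_t(\beta)=(\kappa_1\bar g_1,\kappa_2\bar g_2)+o(\rho^2/\sqrt n)\quad\text{in }L^2 .$$
It follows that $s(\hat h_1-\hat h_2)=\gamma^*-\gamma+o(n^{-1/2})$ in $L^2$, and that its variance is $\Omega+o(1/n)$. Comparing (\ref{profile}) with (\ref{oracle}) completes the proof.\fin

\noindent{\bf Proof of Theorem \ref{lower}.}
The factor $\|v\|$ affects only constants, so we compute as if $\|v\|=1$. Take $\beta_a=\beta^0+t_av$, and let $O_i$ be $t_{z_i}$ plus standard normal noise. Independently, draw $(X_i,\delta_i)$ from the law in (A5) and standard normal variables $O_i'$. Then
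\begin{equation}\label{embed}
Y_i=f(X_i,\beta^0)+\psi(X_i)O_i+\sqrt{1-\psi(X_i)^2}\;O_i'
\end{equation}
follows (\ref{model}) with standard normal errors. It is therefore enough to bound divergences between laws of $(O_i)$. We call $t_1,t_2$ the {\it levels}.

{\it Part (i).} Let $\epsilon=(1/2-\alpha)/4$. Consider two priors on models, with fixed differences $\gamma,\gamma'$ of norms $\rho,\rho'$. Suppose that each prior satisfies (A1) with probability at least $1-\epsilon$, and that the two mixtures are within $\epsilon$ in total variation. Under the first mixture, with probability at least $1-2\alpha-4\epsilon=1/2-\alpha$, (A1) holds and $CR$ contains both $\gamma$ and $\gamma'$. So it suffices to construct such priors with $|\rho-\rho'|\gtrsim R(\rho)$. Below, $K_0$ is large and $c,c_1$ are small, depending on $\epsilon$.

{\it Case 1: $K\le K_0$, or $r_1$ is the largest term.} Here $R(\rho)\lesssim n^{-1/2}$. Take one change at $\lfloor n/2\rfloor$ and move one level by $cn^{-1/2}$. From now on $K>K_0$.

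{\it Case 2: $\rho\le c_1\rho_0$.} Give the levels $\pm u/2$ by independent fair coins to blocks of length $L=\lceil n/K\rceil$. Here and in Case 5 we generate whole blocks and keep the first $n$ observations. There are at most $K$ blocks, and (A1) holds with probability at least $1-\epsilon$ by Chebyshev's inequality. By Lemma \ref{chi}, the divergence from pure noise satisfies
$$1+\chi^2\le\cosh(Lu^2/4)^K\le\exp\{n^2u^4/(8K)\}.$$
This is close to $1$ for both $u=\rho$ and $u=2c_1\rho_0$. These two priors give $|\rho-\rho'|\ge c_1\rho_0$.

In the remaining cases $\rho>c_1\rho_0$, so $R(\rho)\lesssim\min\{\rho,r(\rho)\}$. Cases 3 and 4 use the following pair, defined for $0<x\le\rho$ and $\ell\le n/6$. Let $n'\in[n/2,2n/3]$ be a multiple of $\ell$. The model $P$ has level $0$ up to $n'$ and level $-\rho$ afterwards. The mixture $P'$ also has level $-\rho$ after $n'$. Up to $n'$, its blocks of length $\ell$ receive independent levels
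$$\zeta=-\rho\ \text{ with probability }\frac x{\rho+x},\qquad\zeta=x\ \text{ otherwise}.$$
Thus $\rho'=\rho+x$, $\E\zeta=0$ and $\E\zeta^2=x\rho$. If $F$ blocks receive $-\rho$, there are at most $2F+1$ changes, and
\begin{equation}\label{count}
\E F\le\frac{nx}{\ell\rho},\qquad\E\frac{\ell F}n\le\frac x\rho .
\end{equation}
Since $|\E\zeta^j|\le x\rho^{j-1}$, Lemma \ref{chi} gives
\begin{equation}\label{flicker}
1+\chi^2(P',P)\le\exp\big(n\ell x^2\rho^2e^{\ell\rho^2}\big).
\end{equation}

{\it Case 3: $r_2$ is the largest term.} Put $\ell_0=r_2/r_4\ge1$. Then $\ell_0\rho^2=(r_1/r_2)^2\le1$, and $r_2\ge r_3$ means $K\le n\rho^2$. In particular $\ell_0\le n/K$ and $r_2\le\rho$. Take $\ell=\lceil\ell_0\rceil$ and $x=cr_2$. The exponent in (\ref{flicker}) is $O(c^2)$. The two bounds in (\ref{count}) are at most $cK$ and $c$, so Markov's inequality takes care of (A1).

{\it Case 4: $r_4$ is the largest term.} Take $\ell=1$ and $x=cr_4$. Again (\ref{count}) takes care of (A1). The mixture $P'$ is now exactly the law of a model with one change and levels $0,-\rho$. Its error in phase 1 is a standard normal variable plus $\psi(X)\zeta$, which satisfies (A3). We use this model as the first prior, and the two mixtures coincide.

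{\it Case 5: $r_3$ is the largest term.} Then $n\rho^2\le K$ and $K^{1/3}\rho^2\le1$. Put $\eta=\min\{1,r_3/\rho\}$, so that $\eta n/K\ge1$. Let $\ell=\lceil\eta n/K\rceil$, and let $L$ be the least multiple of $\ell$ with $L\ge4n/K$. Then $L\le6n/K$, $L\rho^2\le6$ and $\ell/L\le\eta$. Put $x=c\eta\rho$ and $\Delta=\rho-x/2$.

Long blocks of length $L$ are generated independently. In each, draw $S=2\Delta/3$ with probability $1/3$ and $S=-\Delta/3$ otherwise. Its short blocks of length $\ell$ receive levels $S+\phi$, where the $\phi$ are independent and centred given $S$:
\begin{itemize}
\item under the first prior, $\phi\in\{\Delta,-x/2\}$ if $S<0$, and $\phi=0$ if $S>0$;
\item under the second prior, $\phi\in\{-\Delta,x\}$ if $S>0$, and $\phi=0$ if $S<0$.
\end{itemize}
Each prior uses two levels. They differ by $\rho$ under the first and by $\rho+x/2$ under the second, and $x\asymp\min\{\rho,r_3\}$ as required.

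At most $K/4$ changes come from $S$. The short blocks with $|\phi|=\Delta$ have expected number $O(cK)$ and cover an expected proportion $O(c)$ of the sample. The proportion of indices with $S>0$ has mean $1/3$ and variance $O(1/K)$. So (A1) holds with probability at least $1-\epsilon$.

Let $\xi,\xi'\in\R^L$ be the vectors of levels in a long block under the two priors. Both are centred. Their second moments agree, because $\E\phi^2=x\Delta/3$ under both. For $j\ge3$, compare each with the constant vector $S{\bf 1}$. A coordinate of $\E\xi^{\otimes j}-\E(S{\bf 1})^{\otimes j}$ vanishes unless two of its indices lie in the same short block. There are at most $j^2\ell L^{j-1}$ such coordinates. Expand one of them into at most $2^j$ terms. Each nonzero term contains the square of some $\phi$, so it is at most $x\rho^{j-1}$ in absolute value. The same holds for $\xi'$. Hence
$$\|\E\xi^{\otimes j}-\E\xi'^{\otimes j}\|^2\le4j^2(4L\rho^2)^j\,\frac\ell L\,\frac{x^2}{\rho^2}.$$
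By Lemma \ref{chi}, the divergence for one long block is at most $Cc^2\eta^3(n\rho^2/K)^3\le Cc^2/K$. There are at most $K$ long blocks, so the total divergence is $O(c^2)$. This proves (i).

{\it Part (ii).} Use the pair $P,P'$ with $\ell=\lceil\rho^{-2}\rceil$ and $x=cn^{-1/2}$, and let $P_n=P$. By (\ref{count}), $\E F\le c\rho\sqrt n\le K/4$ for small $c$, and $\ell F/n\to0$ in probability. Since $F$ is binomial and $K\to\infty$, (A1) holds with probability tending to one.

The bound (\ref{flicker}) stays finite, so $P'$ is contiguous to $P$. The true difference under $P'$ is $\gamma'=\gamma+xv$. Regard $\cZ_n^*$ as the function of the data defined by the model $P$. By contiguity,
$$P'[\gamma'\in CR]=P'[\cZ_n^*(\gamma')\le c_{1-\alpha;d}]+o(1).$$
Couple $P$ and $P'$ by using the same noise in (\ref{embed}). Then $\bar g_2$ is unchanged, and $\bar g_1$ changes by a centred vector of variance $O(\ell x\rho/n)=o(1/n)$. So, under $P'$ as under $P$, $\Omega^{-1/2}(\gamma^*-\gamma)$ is asymptotically standard normal. Thus $\cZ_n^*(\gamma')$ is asymptotically noncentral chi-squared, with noncentrality $x^2v^\top\Omega^{-1}v$ bounded away from zero. The upper limit of the average coverage under the prior is therefore below $1-\alpha$, and so is that of the least coverage.\fin

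\noindent{\bf Proof of Theorem \ref{separated}.}
For $u\in[\rho/2,2\rho]$, the pair $(\ell,L)$ takes boundedly many values, and $\ell\rho^2\to\infty$, $\ell/L\to0$, $KL/n\le L/m\to0$.

A term of the first component of $H_t(\beta)$ has mean $\mu_{z_i}(\beta_1)\,\mu_{z_j}(\beta_2)^\top\mu_{z_k}(\beta_2)$. This vanishes unless $z_j=z_k=1$ and $z_i=2$, which is impossible once $2\ell\le m$. The second component is symmetric. Hence $\E H_t(\beta)=0$ for large $n$.

For these triples, $w_I\lesssim1/n$, $1/(n\ell)$, $1/(n\ell^2)$ when $|I|=1,2,3$. We may therefore take $s=n^{-1/2}=o(\rho)$. On a pure block, the part of degree one is (\ref{linear}) with the mean taken over the $L-2\ell$ central indices. This gives $\Sigma\succeq cI$, so Lemma \ref{expansion} applies.

Finally, $K\le n/m$ and $m\rho^2\to\infty$ imply $s\le r(\rho)=o(\rho)$. Steps 3 and 4 of the proof of Theorem \ref{wilks} now apply unchanged, since the indices omitted at the ends of the blocks number $2\ell N=o(n)$.\fin

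\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abraham, K., Gassiat, E., Naulet, Z., 2023. Fundamental limits for learning hidden Markov model parameters. \textit{IEEE Transactions on Information Theory}, 69, 1777--1794.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S.M., Telgarsky, M., 2014. Tensor decompositions for learning latent variable models. \textit{Journal of Machine Learning Research}, 15, 2773--2832.

Bai, J., Perron, P., 1998. Estimating and testing linear models with multiple structural changes. \textit{Econometrica}, 66, 47--78.

Boldea, O., Hall, A.R., 2013. Estimation and inference in unstable nonlinear least squares models. \textit{Journal of Econometrics}, 172, 158--167.

Elliott, G., M\"uller, U.K., 2014. Pre and post break parameter inference. \textit{Journal of Econometrics}, 180, 141--157.

Hamilton, J.D., 1989. A new approach to the economic analysis of nonstationary time series and the business cycle. \textit{Econometrica}, 57, 357--384.

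Karagulyan, V., Ndaoud, M., 2024. Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446.

Kitamura, Y., 1997. Empirical likelihood methods with weakly dependent processes. \textit{Annals of Statistics}, 25, 2084--2102.

Owen, A.B., 1990. Empirical likelihood ratio confidence regions. \textit{Annals of Statistics}, 18, 90--120.

Salloum, Z., 2014. Empirical likelihood confidence regions for the parameters of a two phases nonlinear model with and without missing response data. arXiv preprint.

Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P., 2023. Optimal change-point detection and localization. \textit{Annals of Statistics}, 51, 1586--1610.

Vidal, R., Soatto, S., Ma, Y., Sastry, S., 2003. An algebraic geometric approach to the identification of a class of linear hybrid systems. \textit{Proceedings of the 42nd IEEE Conference on Decision and Control}, 167--172.

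Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Annals of Statistics}, 48, 1981--2007.

Yu, W., Niu, C., Xu, W., 2014. An empirical likelihood inference for the coefficient difference of a two-sample linear model with missing response data. \textit{Metrika}, 77, 675--693.

Zhang, Y., Weinberger, N., 2022. Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455.

Zi, X., Zou, C., Liu, Y., 2012. Two-sample empirical likelihood method for difference between coefficients in linear regression model. \textit{Statistical Papers}, 53, 83--93.
\par}
\end{document}
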